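\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cX}{\mathscr{X}}
\newcommand{\cH}{\mathscr{H}}
\newcommand{\cN}{\mathscr{N}}
\newcommand{\op}[1]{\mathcal{#1}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\half}{\tfrac12}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Solving two point boundary value problems for time-varying wave equations on closed manifolds via an escape condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
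\maketitle

\begin{abstract}
The problem of prescribing the initial and terminal positions of a wave is studied for wave equations with smooth time-varying coefficients on a closed manifold of any dimension. For all but countably many horizons, a necessary and sufficient condition is obtained for this problem to be stable, or solvable, without loss of derivatives and up to finite dimensional defects. Every ray reflected back and forth between the two end times must have unbounded frequency, and the Sobolev index must be above $1/2$ for stability and below $1/2$ for solvability. This escape condition never holds for time-invariant coefficients. It is shown to be open, and to be attainable on every closed manifold and for every prescribed horizon by adding one arbitrarily brief, though not small, pulse to the stiffness. Under the escape condition, and for all masses outside a discrete set, two positions control the energy of a wave, any two square integrable positions are joined by a wave, and positions of regularity above $1/2$ determine a unique outgoing solution. An explicit example is given for a square membrane.
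\end{abstract}

\section{Introduction}
\label{sec:intro}

Hamilton's action principle selects the motions of a mechanical system from among all paths having the same initial and terminal positions. The problem that it poses is therefore a two point boundary value problem (TPBVP), and for a wave equation it raises the following question:
\begin{center}
\emph{when do two positions of a wave determine it stably,\\ and when can they be prescribed at will?}
\end{center}
The equation and the TPBVP considered here are
\begin{gather}
\ddot x_s=-\Lambda_s\,x_s,\qquad s\in[0,t],\label{eq:wave}\\
x_0=x,\qquad x_t=z.\label{eq:TPBVP}
\end{gather}
The waves live on a closed manifold $M$ of dimension $d\ge1$ with a fixed smooth density. The $\Lambda_s$, $s\ge0$, form a smooth family of second order differential operators with real coefficients, symmetric on $L^2(M)$. The principal symbol of $\Lambda_s$ is $h_s^2$, where $h_s$ is the norm on covectors given by a Riemannian metric $g_s$. Equation \eqref{eq:wave} expresses stationarity of the action $\half\int_0^t\big(\langle\Lambda_sx_s,x_s\rangle-\|\dot x_s\|^2\big)\,ds$. After the unknown is multiplied by a positive function, the Klein--Gordon equation of any spacetime $-ds^2+g_s$ takes this form.

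This TPBVP has been regarded as ill-posed since Hadamard. For a time-invariant operator with eigenvalues $\omega_n^2$, its solution involves the divisors $\sin(\omega_nt)$, and so depends on the arithmetic of the horizon \cite{BD,Jo}. Dower and McEneaney \cite{DM17,DM19} use stationary action and optimal control to build a fundamental solution, with the aim of treating general operators on long horizons. Their kernel has eigenvalues $-\cot(\omega_nt)/\omega_n$ and $\csc(\omega_nt)/\omega_n$, so the divisors persist. (It is asserted in \cite[Lemma 4.3]{DM19} that these eigenvalues are bounded for all but countably many $t$. Already for $\omega_n=n$, boundedness requires $t/\pi$ to be badly approximable, and that lemma is not used here.) Recent work on snapshots of waves and on time-periodic problems also treats time-invariant operators, by Diophantine conditions or by excluding parameters \cite{CGKW,CKW}.

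A different mechanism is known in one space dimension. John \cite{Jo} attached a circle map to the Dirichlet problem for the string equation in a planar domain, and Dyatlov, Wang and Zworski \cite{DWZ} proved a limiting absorption principle when that map is Morse--Smale. This is the closest earlier work, and no counterpart for the TPBVP in higher dimensions appears to be available. There the circle map becomes a contact transformation of a $(2d-1)$-dimensional manifold, and it is not evident that any medium has suitable dynamics.

The object used here is the \emph{return map} $\kappa_t$, which carries a ray from time $0$ to time $t$ and, after reflection, back to time $0$. The horizon $t$ is called \emph{escaping} if the frequency is unbounded along every two-sided orbit of $\kappa_t$. Three results are obtained.

The first is a criterion (Theorem \ref{thm:criterion}). For $t$ outside a countable set, and up to finite dimensional defects, the TPBVP is stable in $H^r$ without loss of derivatives if and only if $t$ is escaping and $r>\half$. It is solvable in $H^r$ if and only if $t$ is escaping and $r<\half$. No time-invariant medium has an escaping horizon.

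The second, and main, result is that escaping horizons exist on every closed manifold (Theorem \ref{thm:pulse}). Starting from any medium, one pulse of stiffness, supported in an arbitrarily short time interval, makes a prescribed later horizon escaping. The same pulse can be made to work for all later horizons in a bounded range, apart from a set of arbitrarily small measure. The pulse is not small, but the property persists under small changes of the metric and of the horizon, so no arithmetic is involved.

The third result solves the TPBVP on an escaping horizon, provided that a constant mass added to $\Lambda_s$ avoids a discrete set (Theorem \ref{thm:solve}). Every finite energy wave then satisfies
\[
\|\dot x_0\|_{L^2}\le C\,\big(\|x_0\|_{H^1}+\|x_t\|_{H^1}\big),
\]
and any two $L^2$ positions are joined by a wave, even in the presence of a sublinear force. For data in $H^r$ with $r>\half$, a radiation condition restores both existence and uniqueness.

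Several of the tools are borrowed. The bounded orbit criterion and its Lyapunov function go back to Ma\~n\'e \cite{Ma} and Lewowicz \cite{Le}, and related criteria are known for weighted shift operators \cite{An,CL}. The Riccati factorisation is that of \cite{GW}. Escape functions, anisotropic spaces and boundary pairings are used in the manner of \cite{FRS,CdV,DZ}, and the conormal dynamics of gradient flows appear in \cite{DR}. The contributions are the sharp criterion, the construction of escaping media, and the resulting solution theory in all dimensions.

The paper is arranged as follows. Section \ref{sec:return} reduces the TPBVP to an equation for a unitary quantisation of the return map. The criterion is proved in Section \ref{sec:criterion}, and escaping media are constructed in Section \ref{sec:pulse}. Section \ref{sec:solve} solves the TPBVP and gives an example, and Section \ref{sec:conc} records what remains open. Throughout, $\cX_r\doteq H^r(M;\mathbb{C})$ has norm $\|\cdot\|_r$, and $\|\cdot\|\doteq\|\cdot\|_0$. An \emph{$\cX_r$-solution} is a solution in $C([0,t];\cX_r)\cap C^1([0,t];\cX_{r-1})$, and a \emph{solution} is an $\cX_r$-solution for some $r\in\R$.

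\section{Classical and quantised return maps}
\label{sec:return}

Let $Y$ be $T^*M$ with its zero section removed. For $\rho=(y,\eta)\in Y$, let $|\rho|$ be the length of $\eta$ in a fixed reference metric $g$. A \emph{cone} is a subset of $Y$ invariant under the dilations $\eta\mapsto\lambda\eta$, $\lambda>0$, and a \emph{homogeneous map} is a diffeomorphism of $Y$ commuting with them.

Given $0\le a\le b$, let $\chi_{a,b}$ be the Hamiltonian flow of $h_s$ from $s=a$ to $s=b$. Let $\check\chi_{a,b}$ be the inverse of the corresponding flow of $-h_s$. Equivalently, $\check\chi_{a,b}$ applies the Hamiltonians $h_s$ in reverse order. The return map is
\begin{equation}
\kappa_t\doteq\check\chi_{0,t}\circ\chi_{0,t}.\label{eq:kappa}
\end{equation}
A homogeneous map $\Phi$ is \emph{escaping} if $\sup_{n\in\Z}|\Phi^n\rho|=\infty$ for every $\rho\in Y$, and the horizon $t$ is escaping if $\kappa_t$ is.

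The maps in \eqref{eq:kappa} are homogeneous and preserve the form $\alpha\doteq\eta\cdot dy$. A smooth path $\tau\mapsto\Phi_\tau$ of such maps is \emph{positive} if $\alpha(\partial_\tau\Phi_\tau\rho)>0$ for all $\tau,\rho$, and \emph{negative} if the reverse inequality holds. Since $\alpha$ is preserved, compositions of paths of one sign have that sign. By Euler's identity, $\chi_{a,b}$ and $\check\chi_{a,b}$ are positive in $b$ and negative in $a$. In particular, $t\mapsto\kappa_t^j\rho$ has nonzero velocity for $j\in\N$, and so visits $\rho$ only at isolated times. Fix a countable dense set $Y_0\subset Y$. It follows that
\begin{equation}
\Sigma\doteq\{t>0\ |\ \kappa_t^j\rho=\rho\text{ for some }j\in\N,\ \rho\in Y_0\}\label{eq:Sigma}
\end{equation}
is countable. It contains no escaping horizon, as periodic orbits are bounded.

The next two lemmas are versions of arguments in \cite{Ma,Le}.

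\begin{lemma}\label{lem:mane}
Let $\Phi$ be homogeneous, and let $w=|\cdot|$ or $w=|\cdot|^{-1}$. If $w$ is unbounded on every orbit $\{\Phi^n\rho\}_{n\in\Z}$, then for every $L>0$ there exists $N\in\N$ such that
\[
\max\big(w(\Phi^N\rho),\,w(\Phi^{-N}\rho)\big)\ge L\,w(\rho)\qquad\forall\,\rho\in Y.
\]
\end{lemma}
\begin{proof}
Otherwise, for every $N$ there is $\rho_N$ with $|\rho_N|=1$ and $w(\Phi^{\pm N}\rho_N)<L$. Let $n_N$ maximise $w(\Phi^n\rho_N)$ over $|n|\le N$. If $N-|n_N|$ is unbounded, the points $\Phi^{n_N}\rho_N$, rescaled to unit length, accumulate at a point along whose orbit $w\le1$. If $N-|n_N|$ is bounded, then so are the maxima, and $w$ is bounded along the orbit of any accumulation point of $\{\rho_N\}$. Both cases contradict the hypothesis.
\end{proof}

\begin{lemma}\label{lem:escape}
Let $\Phi$ be escaping. Let $K^-$ and $K^+$ be the sets of points whose forward and, respectively, backward orbits are bounded.
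\begin{enumerate}[(i)]
\item There exist a smooth $k:Y\to\R$, homogeneous of degree one, and constants $c>0$, $\gamma>1$, such that $k\circ\Phi-k\ge|\cdot|$ and, for all $n\ge0$,
\begin{equation}
k(\rho)\ge-\half|\rho|\ \Longrightarrow\ |\Phi^n\rho|\ge c\gamma^n|\rho|,\qquad
k(\rho)\le0\ \Longrightarrow\ |\Phi^{-n}\rho|\ge c\gamma^n|\rho|.\label{eq:growth}
\end{equation}
\item $K^\pm$ are closed cones, with $k\le-|\cdot|$ on $K^-$ and $k\ge0$ on $K^+$.
\item Given open cones $U^\pm\supset K^\pm$ and $L>0$, for all large $n$ the map $\Phi^{\pm n}$ sends $Y\setminus U^\mp$ into $U^\pm$ and multiplies lengths on $Y\setminus U^\mp$ by at least $L$.
\item Every homogeneous map uniformly close enough to $\Phi$ on $\{|\rho|=1\}$ is escaping.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(i)} Take $N$ from Lemma \ref{lem:mane} with $L=3$, and put $k(\rho)\doteq\sum_{j=0}^{N-1}\big(|\Phi^j\rho|-|\Phi^{j-N}\rho|\big)$. Then
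\[
k(\Phi\rho)-k(\rho)=|\Phi^N\rho|-2|\rho|+|\Phi^{-N}\rho|\ge|\rho|.
\]
Let $|k|\le C|\cdot|$ and $\gamma\doteq1+1/C$. Then $k\circ\Phi\ge\gamma k$ where $k\ge0$, and $-k\circ\Phi^{-1}\ge-\gamma k$ where $k\le0$. The first hypothesis in \eqref{eq:growth} gives $k(\Phi\rho)\ge\half|\rho|$, and the second gives $-k(\Phi^{-1}\rho)\ge|\Phi^{-1}\rho|$. Iteration yields \eqref{eq:growth}.

\emph{(ii)} If $k(\Phi^n\rho)\le0$ for all $n\ge0$, then $\sum_{n\ge0}|\Phi^n\rho|\le-k(\rho)$. Otherwise the forward orbit is unbounded by \eqref{eq:growth}. Thus $K^-=\bigcap_{n\ge0}\{k\circ\Phi^n\le0\}$, and similarly $K^+=\bigcap_{n\ge0}\{k\circ\Phi^{-n}\ge0\}$. The assertions follow.

\emph{(iii)} The increasing open cones $\{k\circ\Phi^n>0\}$ cover $Y\setminus U^-$, which is compact modulo dilations. Hence $k\circ\Phi^{n_0}>0$ on $Y\setminus U^-$ for some $n_0$, and \eqref{eq:growth} gives the growth of lengths. The image of $Y\setminus U^-$ under $\Phi^{n_0+j}$ lies in $\{k\circ\Phi^{-j}\ge0\}$. These closed cones decrease to $K^+$, so they eventually lie in $U^+$. The argument for $\Phi^{-n}$ is symmetric.

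\emph{(iv)} A nearby $\tilde\Phi$ satisfies $k\circ\tilde\Phi-k\ge\half|\cdot|$. Along a bounded orbit, $k$ would be bounded, so that $\sum_{n\in\Z}|\tilde\Phi^n\rho|<\infty$. The strictly increasing sequence $k(\tilde\Phi^n\rho)$ would then tend to zero at both ends, which is impossible.
\end{proof}

Quantisation requires some standard facts \cite{Ta,Ho}. Let $S^m$ and $\Psi^m$ denote the symbols and pseudodifferential operators of order $m$ and type $(1,0)$. Symbols matter only for large $|\rho|$, and $\Op$ is a fixed linear quantisation with $\Op(1)=\op I$ that does not enlarge conic supports. Fix a self-adjoint classical $\op E\in\Psi^1$ with $\op E\ge\op I$ and principal symbol $|\rho|$, and take $\|f\|_r=\|\op E^rf\|$.
\begin{enumerate}[(F1)]
\item The Cauchy problem for \eqref{eq:wave} is well-posed in $\cX_r\times\cX_{r-1}$ for all $r$. If $\op B_s\in\Psi^1$ is a smooth classical family with real principal symbol, the propagator $\op V$ of $\dot v_s=-i\op B_sv_s$ over $[0,t]$ is an automorphism of every $\cX_r$.
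\item (Egorov.) Let $\chi$ be the Hamiltonian flow of that principal symbol over $[0,t]$. If $a$ ranges over a bounded subset of $S^m$, then $\op V^{-1}\Op(a)\op V-\Op(a\circ\chi)$ ranges over a bounded subset of $\Psi^{m-1}$. This conjugation pulls microsupports back by $\chi$.
\item (Sharp G\aa rding.) If $a\ge0$ ranges over a bounded subset of $S^{2\mu}$, then $\re\langle\Op(a)f,f\rangle\ge-C\|f\|_{\mu-1/2}^2$ for smooth $f$, with a uniform $C$.
\item If $G$ ranges over a bounded set of symbols of order $m$ on $[1,\infty)$, then $G(\op E)-\Op(G(|\cdot|))$ ranges over a bounded subset of $\Psi^{m-1}$. Real powers of positive definite elliptic classical operators are classical.
\end{enumerate}

\begin{theorem}\label{thm:unitary}
Given $t>0$, there exist $\op B_0\in\Psi^1$, positive definite elliptic $\op R_0,\op R_t\in\Psi^1$, and automorphisms $\op D,\op W$ of every $\cX_r$, with the following properties.
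\begin{enumerate}[(i)]
\item $\op W$ is unitary on $\cX_0$, and (F2) holds with $\op W,\kappa_t$ in place of $\op V,\chi$.
\item Given $x,z\in\cX_r$, the solution of \eqref{eq:wave} with
\begin{equation}
x_0=x,\qquad\dot x_0=i\op B_0x+\op R_0^{1/2}f\label{eq:velocity}
\end{equation}
is an $\cX_r$-solution if and only if $f\in\cX_{r-1/2}$. It satisfies $x_t=z$ if and only if
\begin{equation}
(\op I-\op W)f=q(x,z)\doteq i\,\big(\op D^{-1}\op R_t^{1/2}z-\op R_0^{1/2}x\big).\label{eq:cohom}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
The first step is to find a smooth family $\op B_s\in\Psi^1$, with principal symbol $h_s$, for which the Riccati residual $\op S_s\doteq\op B_s^2-i\dot{\op B}_s-\Lambda_s$ is smoothing. Start from $\Op(h_s)$. If the residual has order $1-j$ and principal symbol $e_s$, adding $\Op(-e_s/(2h_s))$ lowers its order by one. An asymptotic sum completes the construction. The operator $\op R_s\doteq\op B_s+\op B_s^*$ is self-adjoint with principal symbol $2h_s$, so it has finitely many nonpositive eigenvalues. Adding a smoothing family to $\op B_s$ makes $\op R_0$ and $\op R_t$ positive definite.

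For a solution of \eqref{eq:wave}, put $v_s^+\doteq\dot x_s-i\op B_sx_s$ and $v_s^-\doteq\dot x_s+i\op B_s^*x_s$. Then
\begin{equation}
\dot v_s^+=-i\op B_sv_s^++\op S_sx_s,\qquad\dot v_s^-=i\op B_s^*v_s^-+\op S_s^*x_s.\label{eq:halfwaves}
\end{equation}
For $s\in\{0,t\}$, put $w_s^\pm\doteq\op R_s^{-1/2}v_s^\pm$. Direct calculation gives
\begin{equation}
w_s^--w_s^+=i\op R_s^{1/2}x_s,\qquad\|w_s^-\|^2-\|w_s^+\|^2=2\re\langle ix_s,\dot x_s\rangle.\label{eq:charge}
\end{equation}
The last quantity is conserved for $\cX_{1/2}$-solutions, because $\Lambda_s$ is symmetric. By the first identity, $(x_0,\dot x_0)\mapsto(w_0^+,w_0^-)$ is an isomorphism from $\cX_r\times\cX_{r-1}$ to $\cX_{r-1/2}\times\cX_{r-1/2}$. Let $\op V_\pm$ be the propagators of \eqref{eq:halfwaves} without the smoothing terms. By Duhamel's formula,
\begin{equation}
i\op R_t^{1/2}x_t=w_t^--w_t^+=\op D_-w_0^--\op D_+w_0^+,\label{eq:terminal}
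\end{equation}
where $\op D_\pm$ differs from $\op R_t^{-1/2}\op V_\pm\op R_0^{1/2}$ by a smoothing operator.

Thus $\op D_\pm$ is Fredholm of index zero on every $\cX_r$, with smooth kernel. If $\op D_-w=0$, the solution with $(w_0^+,w_0^-)=(0,w)$ has $x_t=0$. The conserved quantity in \eqref{eq:charge} then vanishes, so $w=0$. The same argument applies to $\op D_+$, and both operators are invertible. Define $\op D\doteq\op D_-$ and $\op W\doteq\op D_-^{-1}\op D_+$. For $w\in\cX_0$, the solution with $(w_0^+,w_0^-)=(w,\op Ww)$ has $x_t=0$, so $\|\op Ww\|=\|w\|$. Hence $\op W$ is unitary. It differs from $\op R_0^{-1/2}\op V_-^{-1}\op V_+\op R_0^{1/2}$ by a smoothing operator, and $\op V_+$, $\op V_-^{-1}$ correspond to $\chi_{0,t}$, $\check\chi_{0,t}$. This proves (i). In (ii), $w_0^+=f$ and $w_0^-=f+i\op R_0^{1/2}x$, so \eqref{eq:cohom} follows from \eqref{eq:terminal}.
\end{proof}

\begin{remark}
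If $\Lambda$ is positive definite and time-invariant, one may take $\op B_s=\Lambda^{1/2}$, and then $\op W=\exp(-2it\Lambda^{1/2})$. Solving \eqref{eq:velocity}, \eqref{eq:cohom} mode by mode recovers the cotangent and cosecant kernel of \cite{DM19}.
\end{remark}

\section{Stability and solvability as an escape property}
\label{sec:criterion}

The TPBVP is called \emph{essentially stable} in $\cX_r$ if there is a constant $C$ such that every $\cX_r$-solution of \eqref{eq:wave} satisfies
\begin{equation}
\|\dot x_0\|_{r-1}\le C\,\big(\|x_0\|_r+\|x_t\|_r+\|\dot x_0\|_{r-2}\big).\label{eq:stable}
\end{equation}
It is \emph{essentially solvable} in $\cX_r$ if the pairs $(x,z)$ joined by an $\cX_r$-solution form a subspace of finite codimension in $\cX_r\times\cX_r$.

\begin{theorem}\label{thm:criterion}
Let $r\in\R$, and let $t>0$ lie outside the countable set $\Sigma$ of \eqref{eq:Sigma}.
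\begin{enumerate}[(i)]
\item The TPBVP is essentially stable in $\cX_r$ if and only if $t$ is escaping and $r>\half$.
\item The TPBVP is essentially solvable in $\cX_r$ if and only if $t$ is escaping and $r<\half$.
\end{enumerate}
\end{theorem}

Write $\kappa\doteq\kappa_t$. By Theorem \ref{thm:unitary}, essential stability in $\cX_r$ is equivalent to the estimate
\begin{equation}
\|f\|_\nu\le C\,\big(\|(\op I-\op W)f\|_\nu+\|f\|_{\nu-1}\big)\qquad\forall\,f\in\cX_\nu,\label{eq:E}
\end{equation}
with $\nu=r-\half$. The proof of Theorem \ref{thm:criterion} rests on two lemmas about this estimate.

\subsection{Sufficiency}

The idea is that the $\cX_\nu$ norm of an almost invariant vector cannot grow under $\op W^{\pm N}$, whereas escape forces it to grow in one of the two directions.

\begin{lemma}\label{lem:suff}
Let $t$ be escaping and $\nu>0$. Then \eqref{eq:E} holds, and every $f\in\cX_\nu$ with $\op Wf=f$ is smooth.
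\end{lemma}
\begin{proof}
Fix $\mu\in[\nu,\nu+\half]$, and take $N$ from Lemma \ref{lem:mane} with $w=|\cdot|$ and $L=2^{1/\nu}$. For $\eps\in(0,1]$, define
\[
e_\eps(\rho)\doteq|\rho|^\mu(1+\eps|\rho|)^{\nu-\mu},\qquad\op E_\eps\doteq\op E^\mu(\op I+\eps\op E)^{\nu-\mu}.
\]
The $e_\eps$ are bounded in $S^\mu$, and each lies in $S^\nu$. As $e_\eps/|\rho|^\nu$ is nondecreasing in $|\rho|$,
\[
e_\eps^2\circ\kappa^N+e_\eps^2\circ\kappa^{-N}\ge4e_\eps^2.
\]
Unitarity of $\op W$ and (F2)--(F4) therefore give, uniformly in $\eps$,
\[
\|\op E_\eps\op W^Nf\|^2+\|\op E_\eps\op W^{-N}f\|^2\ge4\|\op E_\eps f\|^2-C\|f\|_{\mu-1/2}^2.
\]
This holds for smooth $f$, and so by density for $f\in\cX_\nu$. Suppose also that $(\op I-\op W)f\in\cX_\mu$. Telescoping yields $\|\op W^{\pm N}f-f\|_\mu\le C\|(\op I-\op W)f\|_\mu$, so the left-hand side is at most $3\|\op E_\eps f\|^2+C\|(\op I-\op W)f\|_\mu^2$. Letting $\eps\to0$ shows that $f\in\cX_\mu$, with
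\[
\|f\|_\mu^2\le C\,\big(\|(\op I-\op W)f\|_\mu^2+\|f\|_{\mu-1/2}^2\big).
\]
The choice $\mu=\nu$, followed by interpolation, gives \eqref{eq:E}. Repeated use of the choice $\mu=\nu+\half$ gives the smoothness assertion.
\end{proof}

\subsection{Necessity}

\begin{lemma}\label{lem:nec}
Let $t\notin\Sigma$ and $\nu\in\R$. If $|\cdot|^\nu$ is bounded on some orbit of $\kappa$, then \eqref{eq:E} fails.
\end{lemma}
\begin{proof}
Let $|\kappa^n\rho_0|^\nu<C_0|\rho_0|^\nu$ for all $n\in\Z$, and fix $N\in\N$. Choose $\rho=(y_0,\eta_0)\in Y_0$ so close to $\rho_0$ that $w_n\doteq|\kappa^n\rho|^\nu$ satisfies $w_n\le C_0w_0$ for $|n|\le N$. The points $\kappa^n\rho$ are distinct, because $t\notin\Sigma$.

In local coordinates, let $u_\lambda(y)\doteq c_\lambda\,u(\lambda^{1/2}(y-y_0))\,e^{i\lambda\eta_0\cdot y}$, where $0\ne u\in C_c^\infty$ and $c_\lambda$ makes $\|u_\lambda\|=1$. As $\lambda\to\infty$, these standard wave packets satisfy $\|u_\lambda\|_\mu=O(\lambda^\mu)$ for all $\mu\in\R$. They also satisfy $\|\Op(a)u_\lambda-a(\lambda\rho)u_\lambda\|=O(\lambda^{m-1/2})$, uniformly for $a$ in bounded subsets of $S^m$. By Theorem \ref{thm:unitary}(i), for each fixed $n$,
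\begin{equation}
\|\Op(a)\op W^nu_\lambda-a(\lambda\kappa^n\rho)\,\op W^nu_\lambda\|=O(\lambda^{m-1/2}).\label{eq:packet}
\end{equation}
Take $a=a_0(\cdot/\lambda)$, where $a_0\in C_c^\infty(Y;\R)$ has distinct values at the points $\kappa^n\rho$, $|n|\le N$. Then $\Op(a)$ is self-adjoint up to a bounded family in $\Psi^{-1}$. By \eqref{eq:packet}, the unit vectors $\op W^nu_\lambda$ are approximate eigenvectors with distinct eigenvalues, and so are asymptotically orthogonal. Taking $a=|\cdot|^\nu$ instead gives $\lambda^{-\nu}\op E^\nu\op W^nu_\lambda=w_n\op W^nu_\lambda+o(1)$ in $\cX_0$.

Put $m_n\doteq\max(0,1-|n|/N)$ and $f_\lambda\doteq\lambda^{-\nu}\sum_nm_n\op W^nu_\lambda$. As $\lambda\to\infty$, $\|f_\lambda\|_{\nu-1}\to0$, while
\[
\|f_\lambda\|_\nu^2\to\sum_nm_n^2w_n^2\ge w_0^2,\qquad
\|(\op I-\op W)f_\lambda\|_\nu^2\to\sum_n(m_n-m_{n-1})^2w_n^2\le\frac{2C_0^2}{N}\,w_0^2.
\]
For large $N$ this contradicts \eqref{eq:E}.
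\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
\emph{(i)} For $\nu>0$, Lemmas \ref{lem:suff} and \ref{lem:nec} show that \eqref{eq:E} holds exactly when $t$ is escaping. For $\nu\le0$, it suffices by Lemma \ref{lem:nec} to find an orbit on which $|\cdot|^{-1}$ is bounded. Suppose there is none. Lemma \ref{lem:mane} then provides $N$ with $\min(|\kappa^N\rho|,|\kappa^{-N}\rho|)\le\frac13|\rho|$ for all $\rho$. The set $B\doteq\{|\rho|\le1\}$ is therefore covered by $\kappa^N(\frac13B)$ and $\kappa^{-N}(\frac13B)$. As $\kappa$ preserves symplectic volume, $1\le2\cdot3^{-d}$, which is false.

\emph{(ii)} The map $q:\cX_r\times\cX_r\to\cX_{r-1/2}$ of \eqref{eq:cohom} is onto. Essential solvability therefore means that the range of $\op I-\op W$ on $\cX_{r-1/2}$ has finite codimension. Equivalently, its adjoint $-\op W^{-1}(\op I-\op W)$ on $\cX_{1/2-r}$ has closed range and finite dimensional kernel. Since $\cX_\nu$ embeds compactly in $\cX_{\nu-1}$, this is equivalent to \eqref{eq:E} with $\nu=\half-r$, and (i) applies.
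\end{proof}

\begin{remark}
For a time-invariant metric, $\kappa_t$ is the geodesic flow at time $2t$, and all of its orbits are bounded. Both properties then fail in every $\cX_r$ for all $t\notin\Sigma$. An exceptional set is needed: for $\Lambda=-\Delta+\frac14$ on the round sphere $S^2$ and $t=\pi$, every divisor $\sin(\omega_nt)$ equals $\pm1$.
\end{remark}

\section{Construction of escaping media via a short pulse}
\label{sec:pulse}

Given a metric $\hat g$, let $\hat\Lambda$ denote the symmetric operator with quadratic form $\int_M|dx|_{\hat g}^2$.

\begin{theorem}\label{thm:pulse}
Let $M$ and $\{\Lambda_s\}$ be as in Section \ref{sec:intro}. Let $I\subset\R_{>0}$ be a nonempty bounded open interval, let $\sup I\le t^*\le\bar t$, and let $\eps>0$. There exist a metric $\hat g$ and a function $\beta\in C_c^\infty(I;\R)$ such that, for the medium
\begin{equation}
\Lambda_s+\beta(s)^2\hat\Lambda,\label{eq:pulse}
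\end{equation}
the horizon $t^*$ is escaping, and so is every horizon in $[\sup I,\bar t\,]$ outside a set of measure at most $\eps$. Moreover, an escaping horizon of any medium remains escaping under small changes of the horizon and $C^1$-small changes of the metrics $g_s$.
\end{theorem}

An escaping map is easily found by lifting a gradient flow to $Y$. However, such a lift is undone on the return journey, so it cannot simply be inserted into $\chi_{0,t}$. It is instead used to conjugate a geodesic flow. The construction works because the lift concentrates rays near conormal bundles, and almost every member of a positive path moves these bundles off themselves.

\subsection{Gradient flows and displacement}

By Smale's theorem \cite{Sm}, $M$ carries a gradient flow with finitely many rest points, all hyperbolic, whose stable and unstable manifolds meet transversally. Let $\Theta$ be its time-one map, and let
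\[
\psi(y,\eta)\doteq\big(\Theta(y),\ \eta\circ(d\Theta_y)^{-1}\big)
\]
be the lift of $\Theta$ to $Y$.

\begin{lemma}\label{lem:MS}
The map $\psi$ is escaping. Its cones $J^-\doteq K^-(\psi)$ and $J^+\doteq K^+(\psi)$ are contained in the unions of the conormal bundles of the stable and, respectively, the unstable manifolds.
\end{lemma}
\begin{proof}
Let $v$ be tangent at $y$ to the stable manifold through $y$, so that $|d\Theta^n_yv|\to0$ as $n\to\infty$. The pairing of $\psi^n(y,\eta)$ with $d\Theta^n_yv$ equals $\eta(v)$ for all $n$. If the forward orbit of $(y,\eta)$ is bounded, then $\eta(v)=0$. Likewise, a bounded backward orbit forces $\eta$ to annihilate the tangent space of the unstable manifold. By transversality, no nonzero $\eta$ does both.
\end{proof}

\begin{lemma}\label{lem:sard}
Let $\tau\mapsto\Phi_\tau$ be a positive or negative path, and let $J$ be $J^-$ or $J^+$. Then $\Phi_\tau J\cap J=\emptyset$ for almost every $\tau$.
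\end{lemma}
\begin{proof}
This is the usual Sard argument for action spectra. By Lemma \ref{lem:MS}, it suffices to treat $\Phi_\tau L_1\cap L_2$, where $L_1,L_2\subset Y$ are conormal bundles of submanifolds. Using countably many charts, assume that $L_2=\{y''=0,\ \eta'=0\}$ in coordinates $y=(y',y'')$. The function $\zeta\doteq\eta''\cdot y''$ satisfies $\zeta=0$ and $d\zeta=\alpha$ at each point of $L_2$.

Define $\Gamma(\rho,\tau)\doteq\Phi_\tau\rho$ for $\rho\in L_1$. Since $\alpha$ vanishes on $L_1$ and is preserved by $\Phi_\tau$, it follows that $\Gamma^*\alpha=e\,d\tau$ with $e$ nowhere zero. At every point of $\Gamma^{-1}(L_2)$, therefore,
\[
\zeta\circ\Gamma=0,\qquad d(\zeta\circ\Gamma)=e\,d\tau\ne0.
\]
Such a point lies on the smooth hypersurface $\{\zeta\circ\Gamma=0,\ d(\zeta\circ\Gamma)\ne0\}$, and it is a critical point of the restriction of $\tau$ to that hypersurface. The critical values form a null set by Sard's theorem.
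\end{proof}

\subsection{Concatenation with a pulse}

\begin{proof}[Proof of Theorem \ref{thm:pulse}]
The final assertion follows from Lemma \ref{lem:escape}(iv) and continuous dependence of flows on their vector fields. The construction has three steps.

\emph{Choice of times.} Let $\phi^\tau$ be the Hamiltonian flow of $|\cdot|$, which preserves lengths. For the original medium, define
\[
A_a\doteq\chi_{0,a}\circ\check\chi_{0,a},\qquad B_{a,t}\doteq\check\chi_{a,t}\circ\chi_{a,t}.
\]
The paths $\tau\mapsto\phi^\tau$, $a\mapsto A_a$ and $t\mapsto B_{a,t}$ are positive, and $a\mapsto B_{a,t}$ is negative. By Lemma \ref{lem:sard}, there exist $\tau>0$ and $a\in I$ such that
\begin{equation}
\phi^\tau J^+\cap J^+=\emptyset,\qquad A_aJ^-\cap J^-=\emptyset,\qquad B_{a,t}J^-\cap J^-=\emptyset,\label{eq:displace}
\end{equation}
for $t=t^*$. With $a$ now fixed, the same lemma gives the last relation for almost every $t>a$. Hence \eqref{eq:displace} holds for all $t$ in a compact set $\op T\subset[\sup I,\bar t\,]$ that contains $t^*$ and omits measure at most $\eps$. The cones $J^\pm$ are compact modulo dilations. So \eqref{eq:displace} remains true, for all $t\in\op T$, when $J^\pm$ are replaced by suitable open cones $U^\pm\supset J^\pm$.

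\emph{An instantaneous pulse.} Choose $L\ge2$ such that the maps $A_a^{\pm1}$ and $B_{a,t}^{\pm1}$, $t\in\op T$, multiply lengths by at least $1/L$. Take $n$ from Lemma \ref{lem:escape}(iii), applied to $\psi$, $U^\pm$ and $L$, and define
\[
\Xi\doteq\psi^{-n}\circ\phi^\tau\circ\psi^n.
\]
This is the time-$\tau$ flow of $\hat h\doteq|\psi^n(\cdot)|$, which is the norm on covectors of the metric $\hat g\doteq(\Theta^n)^*g$. Both $\Xi$ and $\Xi^{-1}$ send
\[
Y\setminus U^-\ \xrightarrow{\ \psi^n\ }\ U^+\ \xrightarrow{\ \phi^{\pm\tau}\ }\ Y\setminus U^+\ \xrightarrow{\ \psi^{-n}\ }\ U^-,
\]
and multiply lengths on $Y\setminus U^-$ by at least $L^2$. The maps $A_a^{\pm1}$ and $B_{a,t}^{\pm1}$ send $U^-$ into $Y\setminus U^-$. Define
\[
\Phi_t\doteq A_a\circ\Xi\circ B_{a,t}\circ\Xi,\qquad t\in\op T.
\]
Then $\Phi_t$ maps $Y\setminus U^-$ into itself, and $\Phi_t^{-1}=\Xi^{-1}\circ B_{a,t}^{-1}\circ\Xi^{-1}\circ A_a^{-1}$ maps $U^-$ into itself. In each case lengths are multiplied by at least $L^2\ge4$. Every point thus has an unbounded forward or backward orbit, so $\Phi_t$ is escaping.

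\emph{A smooth pulse.} Fix $\beta_0\in C_c^\infty((0,1))$ with $\beta_0\ge0$ and $\int\beta_0=\tau$. Put
\begin{equation}
\beta(s)\doteq\delta^{-1}\beta_0\big((s-a)/\delta\big),\label{eq:beta}
\end{equation}
which is supported in $I$ for small $\delta>0$. In the variable $\varsigma\doteq(s-a)/\delta\in[0,1]$, the rays of \eqref{eq:pulse} have Hamiltonian $(\delta^2h_s^2+\beta_0(\varsigma)^2\hat h^2)^{1/2}$. The function $(\delta^2h_s^2+b^2\hat h^2)^{1/2}$ and all its $\rho$-derivatives are homogeneous of degree one in $(\delta,b)$ and smooth away from $(0,0)$. They are therefore Lipschitz in $(\delta,b)$, uniformly for $s\in I$ and $\rho$ in compact sets. As $\delta\to0$, the Hamiltonian consequently converges to $\beta_0(\varsigma)\hat h$ with all $\rho$-derivatives, uniformly in $\varsigma$.

It follows that the flow across the pulse converges to $\Xi$, in whichever order the Hamiltonians are applied. The return map of \eqref{eq:pulse} then converges, uniformly for $|\rho|=1$ and $t\in\op T$, to
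\[
\check\chi_{0,a}\circ\Xi\circ B_{a,t}\circ\Xi\circ\chi_{0,a}=\chi_{0,a}^{-1}\circ\Phi_t\circ\chi_{0,a}.
\]
This map is escaping. By Lemma \ref{lem:escape}(iv) and compactness of $\op T$, every $t\in\op T$ is escaping for \eqref{eq:pulse} once $\delta$ is small.
\end{proof}

\section{Application to solving the TPBVP}
\label{sec:solve}

Fix an escaping horizon $t$, and let $k$, $c$, $\gamma$, $K^\pm$ be given by Lemma \ref{lem:escape} for $\kappa=\kappa_t$. Let $\cN$ be the space of smooth solutions of \eqref{eq:wave} with $x_0=x_t=0$. By Theorem \ref{thm:criterion}, no single Sobolev space provides both existence and uniqueness, and a radiation condition is needed. Given $r>\half$ and $x,z\in\cX_r$, a solution of \eqref{eq:wave}, \eqref{eq:TPBVP} is called \emph{outgoing} if $\dot x_0$ belongs to $\cX_{r-1}$ microlocally near $K^-$.

\subsection{Solution and convergence}

\begin{theorem}\label{thm:solve}
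Let $t$ be escaping.
\begin{enumerate}[(i)]
\item $\cN$ is finite dimensional. If $\Lambda_s$ is replaced by $\Lambda_s+\sigma$, then $\cN=\{0\}$ for all $\sigma\in\R$ outside a set with no accumulation point.
\end{enumerate}
Suppose further that $\cN=\{0\}$.
\begin{enumerate}[(i)]\setcounter{enumi}{1}
\item For $r>\half$, there exists $C$ such that every $\cX_r$-solution satisfies
\[
\sup_{s\in[0,t]}\big(\|x_s\|_r+\|\dot x_s\|_{r-1}\big)\le C\,\big(\|x_0\|_r+\|x_t\|_r\big).
\]
\item For $r<\half$, every pair $x,z\in\cX_r$ is joined by an $\cX_r$-solution. It can be chosen to depend linearly and continuously on $(x,z)$, and to be real for real data.
\item For $r>\half$, every pair $x,z\in\cX_r$ is joined by exactly one outgoing solution. For every $r'<\half$, this is an $\cX_{r'}$-solution depending continuously on $(x,z)$. Its initial velocity belongs to $\cX_{r-1}$ microlocally outside $K^+$, and
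\begin{equation}
\dot x_0=i\op B_0x+\op R_0^{1/2}\lim_{\theta\uparrow1}\sum_{n=0}^\infty\theta^n\,\op W^nq(x,z),\label{eq:images}
\end{equation}
with the limit taken in $\cX_{r'-1/2}$.
\end{enumerate}
\end{theorem}

Formula \eqref{eq:images} is a sum over reflections, and it takes the place of the fundamental solution of \cite{DM19}. Two lemmas are needed for (iv). Fix a smooth $p:Y\to[0,1]$, homogeneous of degree zero, such that
\[
p=1\ \text{ on }\{k\le-\half|\cdot|\},\qquad p=0\ \text{ on }\{k\ge-\tfrac14|\cdot|\},
\]
and put $\op P\doteq\Op(p)$. By Lemma \ref{lem:escape}(ii), $p=1$ near $K^-$ and $\supp p\cap K^+=\emptyset$. For $\nu>0$, define the Banach space
\[
\cH_\nu\doteq\{f\in\cX_{-\nu}\ |\ \op Pf\in\cX_\nu\},\qquad\|f\|_{\cH_\nu}\doteq\|f\|_{-\nu}+\|\op Pf\|_\nu.
\]

\begin{lemma}\label{lem:fredholm}
Given $\nu>0$, $\op W$ is bounded on $\cH_\nu$, and $\op I-\theta\op W$ is Fredholm of index zero on $\cH_\nu$ for every $\theta\in\mathbb{C}$ with $|\theta|\le1$.
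\end{lemma}
\begin{proof}
Fix $n\ge1$. If $\kappa^n\rho\in\supp p$, then $k(\kappa\rho)\le k(\kappa^n\rho)\le0$, and so $k(\rho)\le-|\rho|$. By Theorem \ref{thm:unitary}(i), $\op P\op W^n(\op I-\op P)$ is smoothing. This proves boundedness.

Put $\eps_n\doteq(c\gamma^n)^{-\nu}$. By \eqref{eq:growth},
\[
p(\kappa^n\rho)\,|\kappa^n\rho|^\nu\le\eps_n|\rho|^\nu,\qquad(1-p(\rho))\,|\kappa^n\rho|^{-\nu}\le\eps_n|\rho|^{-\nu}.
\]
Unitarity, (F2) and (F3) turn these inequalities into
\begin{align*}
\|\op P\op W^n\op Pf\|_\nu&\le\eps_n\|\op Pf\|_\nu+C_n\|\op Pf\|_{\nu-1/2},\\
\|\op W^n(\op I-\op P)f\|_{-\nu}&\le\eps_n\|f\|_{-\nu}+C_n\|f\|_{-\nu-1/2}.
\end{align*}
Also $\|\op W^n\op Pf\|_{-\nu}\le\|\op Pf\|$. Choosing $n$ with $\eps_n\le\half$ therefore gives
\[
\|\op W^nf\|_{\cH_\nu}\le\half\|f\|_{\cH_\nu}+C\,[f],\qquad[f]\doteq\|f\|_{-\nu-1/2}+\|\op Pf\|_{\max(\nu-1/2,\,0)}.
\]
Since $f=\theta^n\op W^nf+\sum_{j=0}^{n-1}\theta^j\op W^j(\op I-\theta\op W)f$, it follows that
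\[
\|f\|_{\cH_\nu}\le C\,\big(\|(\op I-\theta\op W)f\|_{\cH_\nu}+[f]\big),\qquad|\theta|\le1.
\]
By Rellich's theorem, every bounded sequence in $\cH_\nu$ has a $[\,\cdot\,]$-Cauchy subsequence. Hence $\op I-\theta\op W$ has closed range and finite dimensional kernel. The index of such operators is locally constant \cite{Ka}, and it is zero at $\theta=0$.
\end{proof}

\begin{lemma}\label{lem:flux}
If $f$ is a distribution with $\op Wf=f$ and $\op Pf\in\cX_\nu$ for some $\nu>0$, then $f$ is smooth.
\end{lemma}
\begin{proof}
It suffices to show that $f\in\cX_{\mu-1/2}$ implies $f\in\cX_\mu$ whenever $0\ne\mu\le\nu$. Finitely many such steps place $f$ in a space of positive index, and Lemma \ref{lem:suff} then applies.

Let $\vartheta$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $\ell\ge1$, let $G_\ell$ be the primitive of $\lambda\mapsto\lambda^{2\mu-1}\vartheta(\lambda/\ell)$ that vanishes at $0$ if $\mu>0$, and at $\infty$ if $\mu<0$. The $G_\ell$ form a bounded set of symbols of order $2\mu$ on $[1,\infty)$. Each is eventually constant, so $G_\ell(\op E)=c_\ell\op I+\op Z_\ell$ with $\op Z_\ell$ smoothing. Using \eqref{eq:growth}, fix $n$ such that $|\kappa^n\rho|\ge2|\rho|$ wherever $p(\rho)\ne1$. The operator
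\[
\op Y_\ell\doteq\op W^{-n}G_\ell(\op E)\op W^n-G_\ell(\op E)=\op W^{-n}\op Z_\ell\op W^n-\op Z_\ell
\]
is smoothing. As $\op W$ is exactly unitary and $\op W^nf=f$, it satisfies $\langle\op Y_\ell f,f\rangle=0$.

There are constants $c_1,C_1>0$, independent of $\ell$, such that
\begin{equation}
G_\ell(|\kappa^n\rho|)-G_\ell(|\rho|)+C_1\,p(\rho)^2|\rho|^{2\mu}\,\vartheta\Big(\frac{|\rho|}{C_1\ell}\Big)^2\ \ge\ c_1|\rho|^{2\mu}\,\vartheta\Big(\frac{2|\rho|}{\ell}\Big)^2.\label{eq:positive}
\end{equation}
Indeed, where $p\ne1$, the difference of the first two terms is at least $\vartheta(2|\rho|/\ell)\int_{|\rho|}^{2|\rho|}\lambda^{2\mu-1}d\lambda$. Where $p=1$, both that difference and the right-hand side are $O(|\rho|^{2\mu})$ and vanish for $|\rho|\ge C_1\ell$, provided that $C_1$ is large.

Apply (F2)--(F4) and \eqref{eq:positive} to
\[
\op Y_\ell+C_1\op P^*\op E^{2\mu}\vartheta(\op E/(C_1\ell))^2\op P-c_1\op E^{2\mu}\vartheta(2\op E/\ell)^2.
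\]
This operator is smoothing for each $\ell$, so the resulting lower bound extends by density to $\cX_{\mu-1/2}$. Evaluating it at $f$ gives
\[
c_1\|\vartheta(2\op E/\ell)f\|_\mu^2\le C_1\|\op Pf\|_\mu^2+C\|f\|_{\mu-1/2}^2,
\]
uniformly in $\ell$. Letting $\ell\to\infty$ shows that $f\in\cX_\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:solve}]
By Theorem \ref{thm:unitary} and Lemma \ref{lem:suff}, $\cN$ is isomorphic to the kernel of $\op I-\op W$ on $\cX_\nu$, for any $\nu>0$.

\emph{(i)} Finite dimensionality follows from \eqref{eq:E}. The mass $\sigma$ does not affect $\kappa$. Suppose that distinct masses $\sigma_j\to\sigma$ admit smooth solutions $x^j$ with $x^j_0=x^j_t=0$ and $\|\dot x_0^j\|=1$. The solution for mass $\sigma$ with the same Cauchy data differs from $x^j$ by $o(1)$ in $C([0,t];\cX_1)$. Applying \eqref{eq:stable} with $r=1$ to that solution shows that $\|\dot x_0^j\|_{-1}$ stays away from zero. A subsequence of $\dot x_0^j$ thus converges in $\cX_{-1}$ to a nonzero limit, and the corresponding $x^j$ converge in $L^2([0,t]\times M)$ to a nonzero limit. However, the $x^j$ are mutually orthogonal in this space by Green's identity, a contradiction.

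\emph{(ii)} As $\op I-\op W$ is injective on $\cX_\nu$ for $\nu>0$, the usual compactness argument removes the last term from \eqref{eq:E}. Take $\nu=r-\half$, and apply Theorem \ref{thm:unitary} and (F1).

\emph{(iii)} By the proof of (ii), $\op I-\op W$ is bounded below on $\cX_{1/2-r}$. By duality it is onto on the Hilbert space $\cX_{r-1/2}$, where it therefore has a bounded right inverse. Solve \eqref{eq:cohom} with this inverse. Since \eqref{eq:wave} has real coefficients, the solution map may be replaced by its average with its complex conjugate.

\emph{(iv)} Put $\nu_0\doteq r-\half$ and $q\doteq q(x,z)\in\cX_{\nu_0}$. By \eqref{eq:velocity}, outgoing solutions correspond to solutions $f$ of \eqref{eq:cohom} that belong to $\cX_{\nu_0}$ microlocally in an open cone $U^-\supset K^-$. For such an $f$, $f-\op W^nf\in\cX_{\nu_0}$ for all $n$. If $\rho\notin K^+$, then $\kappa^{-n}\rho\in U^-$ for large $n$, by Lemma \ref{lem:escape}(iii). Theorem \ref{thm:unitary}(i) then shows that $f$ belongs to $\cX_{\nu_0}$ microlocally at $\rho$. This proves the regularity outside $K^+$, and in particular that $\op Pf\in\cX_{\nu_0}$. The difference of two such $f$ is smooth by Lemma \ref{lem:flux}, and vanishes because $\cN=\{0\}$. This proves uniqueness.

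By Lemmas \ref{lem:fredholm} and \ref{lem:flux}, $\op I-\op W$ is invertible on every $\cH_\nu$, $\nu>0$. For $\nu\in(0,\nu_0]$, $q\in\cH_\nu$, so \eqref{eq:cohom} has a solution $f\in\cH_\nu$ with
\[
\|f\|_{-\nu}\le C_\nu\,(\|x\|_r+\|z\|_r).
\]
These solutions coincide, by Lemma \ref{lem:flux}. The choice $\nu=\nu_0$ shows that $f$ is outgoing, and small $\nu$ give the assertions for $r'<\half$.

Finally, by Lemma \ref{lem:fredholm} and the analytic Fredholm theorem, $\theta\mapsto(\op I-\theta\op W)^{-1}q\in\cH_\nu$ is meromorphic for $|\theta|<1$. It is also holomorphic near $\theta=1$. For small $\theta$ it equals $\sum_n\theta^n\op W^nq$, which is holomorphic in the whole open unit disc with values in $\cX_0$. The two functions therefore agree for $\theta<1$ near $1$, and \eqref{eq:images} follows.
\end{proof}

Since no derivatives are lost, nonlinear problems with large data are accessible by a fixed point argument. The following result covers the sine-Gordon force $F=\sin$ in every dimension.

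\begin{corollary}\label{cor:nonlinear}
Let $t$ be escaping and $\cN=\{0\}$. Let $F:\R\to\R$ be continuous, with $F(v)/v\to0$ as $|v|\to\infty$. Given $r\in[0,\half)$ and any real $x,z\in\cX_r$, the equation $\ddot x_s=-\Lambda_sx_s-F(x_s)$ has a real $\cX_r$-solution satisfying \eqref{eq:TPBVP}.
\end{corollary}
\begin{proof}
For real $v\in C([0,t];\cX_0)$, let $\tilde v$ solve $\ddot{\tilde v}_s=-\Lambda_s\tilde v_s-F(v_s)$ with zero Cauchy data. The map $v\mapsto\tilde v$ is continuous into $C([0,t];\cX_1)\cap C^1([0,t];\cX_0)$, where its norm is bounded by $\eps\sup_s\|v_s\|+C_\eps$ for every $\eps>0$. By the Arzel\`a--Ascoli theorem, it is compact as a map into $C([0,t];\cX_r)$. Let $\op Q$ be the real solution map of Theorem \ref{thm:solve}(iii). Then $v\mapsto\tilde v+\op Q(x,z-\tilde v_t)$ is continuous and compact on the real space $C([0,t];\cX_0)$, and it maps a large ball into itself. Schauder's theorem provides a fixed point, which is the required solution.
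\end{proof}

\subsection{Example}

The example of \cite{DM19} is the square $[0,1]^2$ with Dirichlet boundary conditions and horizon $t=\pi/3$. Its waves are the waves on $M=(\R/2\Z)^2$ that are odd in each variable. Take $\Lambda_s=-\Delta$, let $g$ be the flat metric, and use the gradient field $\sum_i\sin(\pi y_i)\,\partial_i$ in Section \ref{sec:pulse}. Its stable manifolds are products of the sets $\{0\}$ and $(0,2)$, and its unstable manifolds are products of $\{1\}$ and $(-1,1)$. These meet transversally, and
\[
J^-\subset\{\eta_i=0\text{ whenever }y_i\ne0\},\qquad J^+\subset\{\eta_i=0\text{ whenever }y_i\ne1\}.
\]
The flow $\phi^\tau$ translates $y$ by $\tau\eta/|\eta|$. If it moves a point of $J^\pm$ to a point of the same cone, this translation lies in $2\Z^2$, and so $\tau^2\in4\Z$. Here $A_a=\phi^{2a}$ and $B_{a,t}=\phi^{2(t-a)}$. Hence \eqref{eq:displace} holds for $t=\pi/3$, $a=t/2$ and $\tau=1$.

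In each coordinate, $\Theta^n$ multiplies $\tan(\pi y_i/2)$ by $e^{\pi n}$, and so has derivative $1/c_n(y_i)$, where
\[
c_n(y)\doteq\cosh(\pi n)-\sinh(\pi n)\cos(\pi y).
\]
With $\beta$ as in \eqref{eq:beta} and a constant mass $\sigma$, the resulting equation is
\begin{equation}
\ddot x=\sum_{i=1}^2\partial_i\Big(\big(1+\beta(s)^2c_n(y_i)^2\big)\,\partial_ix\Big)-\sigma x.\label{eq:example}
\end{equation}
The proof of Theorem \ref{thm:pulse} shows that $t=\pi/3$ is escaping for $n$ large and then $\delta$ small. Equation \eqref{eq:example} commutes with the reflections $y_i\mapsto-y_i$, so Theorem \ref{thm:solve}(ii), (iii) may be restricted to odd functions by taking odd parts.

Consequently, for all $\sigma$ outside a discrete set, every finite energy Dirichlet solution of \eqref{eq:example} on the square satisfies
\[
\|\dot x_0\|_{L^2}\le C\,\big(\|x_0\|_{H_0^1}+\|x_t\|_{H_0^1}\big),
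\]
and any two $L^2$ positions of the square are joined by a solution in $C([0,t];L^2)$. Without the pulse, both statements fail for every $\sigma$ and every $t>0$. Indeed, the gaps between consecutive frequencies $\omega$ of the square tend to zero, so $\liminf|\sin(\omega t)|=0$.

\section{Conclusions}
\label{sec:conc}

On a closed manifold, and outside a countable set of horizons, essential stability and essential solvability of the TPBVP are decided by the orbits of the return map and by the position of the Sobolev index relative to $\half$. The escape condition fails for every time-invariant medium. It can nevertheless be produced on every closed manifold by one brief pulse, and it persists under perturbation. For all masses outside a discrete set, it yields an outgoing fundamental solution that involves no small divisors.

Two questions are left open. Boundaries have been treated only by reflection, in the example of the square, and a general domain would require an analysis of glancing rays. Also, the pulses used here are large, and it is not known whether escape can be produced for $d\ge2$ by a uniformly small change of the metric.

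\end{document}
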